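# The Principal-Curve Algorithm Fills Space

Claude

*Autonomous unpublished manuscript*

The algorithm of Hastie and Stuetzle alternates between projecting a distribution onto a curve and averaging what projects to each point. Its authors left its convergence open. This article shows that its typical limit is not a curve but the whole of $\mathbf R^p$. For a generic positive density, the population algorithm started at the first principal component drives the expected squared distance to 0. For data, sampling noise removes the need for genericity. With a kernel smoother and a bandwidth of the usual order $n^{-1/5}$, the fitted curves become space filling for *every* smooth positive density with exponentially decaying tails, in every dimension $p\ge2$ and from every starting line. The proofs rest on a new monotonicity formula. It shows that the error of a self-consistent set on any one ball controls its error on every compact set.

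KEY WORDS: Inconsistency; Kernel smoother; Monotonicity formula; Self-consistency; Unique continuation.

## 1. INTRODUCTION

Picture a large sample from an elongated Gaussian cloud, with its first principal-component line drawn through it. Project the observations onto the line, average those whose projections are close together, and draw a curve through the averages. Then project onto the new curve and average again. This is the algorithm that Hastie and Stuetzle (1989) proposed for finding a *principal curve*, each point of which is the mean of the observations projecting there.

In this example the major axis of the population is a principal curve, the starting line is close to it, and local averages estimate conditional means consistently. One would expect the iterates to stay near the axis. Instead they spread until they pass close to every point of the space. There are three reasons.

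1. *Curvature displaces the average.* Give the axis a small bend with curvature vector $b$. The conditional mean at the bend moves by about $-\Sigma b$, where $\Sigma$ is the covariance across the axis, however short the bend is.
2. *Smoothing noise has curvature of order 1.* At bandwidth $n^{-1/5}$ a smoother estimates a curve consistently, but not its second derivative. The first iterate therefore contains bends of every curvature, and the second iterate is nearly dense in some ball.
3. *The damage cannot be confined.* Later iterates stay nearly dense in that ball, and the only self-consistent set containing a ball is the whole space.

Section 2 establishes the third fact, and Section 3 applies it to iterations. Sections 4 and 5 treat distributions and data sets. The main results are Propositions 1 and 5. Earlier work and the limits of the results are discussed in Section 6.

## 2. SELF-CONSISTENT SETS OF A PROBABILITY DISTRIBUTION

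### 2.1 Notation and Definition

Let $X$ have density $h$, law $\mu$, and finite second moments. The iterates need not be smooth, so we work with nonempty closed sets $S\subset\mathbf R^p$ and identify a curve with its trace. Write $d_S(x)$ for the distance from $x$ to $S$ and $\pi_S(x)$ for a nearest point, which is unique for a.e. $x$. Put
$$D^2(P,S)=\int d_S^2\,dP,\qquad \rho^2(S)=E\big|E(X\mid\pi_S(X))-\pi_S(X)\big|^2 .$$

*Definition 1.* The set $S$ is self-consistent if $\rho(S)=0$.

This covers principal curves, principal surfaces, and the fixed points of $k$-means (Tarpey and Flury 1996).

We write $S_n\to S$ if $d_{S_n}\to d_S$ locally uniformly. Any sequence of sets meeting a fixed ball has a convergent subsequence. Convergence of probability measures refers to the Wasserstein distance $W_2$, for which $|D(P,S)-D(P',S)|\le W_2(P,P')$. The letters $c,C$ denote positive constants that may change from line to line.

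### 2.2 Local Error Controls Global Error

*Proposition 1.* Let $h$ be positive and locally Lipschitz on a connected open set $\Omega$. For each compact $A\subset\Omega$ there is a constant $C$ such that
$$\int_A d_S^2\,dx\le \frac{C}{r^{p+2}}\int_{B(y,r)}d_S^2\,dx \tag{1}$$
for every self-consistent $S$ and every ball $B(y,r)\subset A$. In particular, either $S\supset\Omega$ or $S\cap\Omega$ has measure 0.

The constant does not depend on the dimension, smoothness, or cardinality of $S$. Taking $y\in S$ shows that the exponent $p+2$ cannot be lowered.

The heart of the proof is the following inequality, which holds for any closed $S$ and any choice of origin. Define
$$q(x)=|x|^2-d_S^2(x),\qquad u_s=(s^2-q)_+-(s^2-|x|^2)_+,\qquad F(s)=Eu_s(X).$$
Then $0\le u_s\le d_S^2$, with $u_s=d_S^2$ on $B(0,s)$. Thus $F(s)$ is a localized version of $D^2$. It is locally Lipschitz in $s$.

*Lemma 1.1.* For a.e. $s>0$ such that $\{q\le s^2\}$ is a compact subset of $\Omega$,
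$$sF'(s)\le(p+2)F(s)+\int u_s\;x\cdot\nabla h\,dx+2s\rho(S). \tag{2}$$

*Proof.* Write $\pi=\pi_S$. The function $q(x)=\sup_{z\in S}(2x\cdot z-|z|^2)$ is convex, and $\nabla q=2\pi$ a.e. Hence
$$x\cdot\nabla q=q+|\pi|^2,\qquad |\pi|^2-q=-2\pi\cdot(x-\pi).$$
Pointwise, $(|\pi|^2-q)(1_{\{q<s^2\}}-1_{\{|\pi|<s\}})\ge0$. Therefore
$$E\big[(|\pi|^2-q)1_{\{q<s^2\}}\big]\ge-2E\big[\pi\cdot(X-\pi)1_{\{|\pi|<s\}}\big]\ge-2s\rho .$$
Let $G(s)=E(s^2-q)_+$, so that $sG'=2s^2\mu\{q<s^2\}$ for a.e. $s$. The divergence theorem, applied to the field $(s^2-q)_+h\,x$, gives
$$pG+\int(s^2-q)_+\,x\cdot\nabla h=E\big[(q+|\pi|^2)1_{\{q<s^2\}}\big]\ge sG'-2G-2s\rho .$$
For $S=\mathbf R^p$, where $q=|x|^2$ and $\rho=0$, this is an equality. Subtracting that equality gives (2). ∎

For a self-consistent set and a locally constant density, (2) says that $s^{-p-2}F(s)$ is nonincreasing. The Appendix completes the proof of Proposition 1.

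The Lipschitz condition cannot be weakened to a Hölder condition of any order $\alpha<1$. On the line, let $S$ consist of $(-\infty,0]$ and the points $y_i=i^{1-1/\alpha}$, $i\ge1$. For $i\ge2$, the points nearest to $y_i$ form an interval of length $\ell_i\asymp i^{-1/\alpha}$, and the lengths on the two sides of $y_i$ have ratio $1+O(1/i)$. Start with the normal density. For every $i$, add a bump on the lighter side of $y_i$ that moves the conditional mean to $y_i$. Width of order $\ell_i$ and height $O(1/i)=O(\ell_i^\alpha)$ suffice. The normalized density is positive and $\alpha$-Hölder, and $S$ is self-consistent for it. Products give examples in $\mathbf R^p$.

## 3. REPEATED PROJECTION AND AVERAGING

From now on we make the following assumption.

(H) We have $p\ge2$, the density $h$ is positive and $C^2$ on $\mathbf R^p$, and $h$ and its first two derivatives are $O(e^{-c|x|})$.

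Finite Gaussian mixtures satisfy (H), as does any bounded signal plus independent nondegenerate Gaussian noise. These examples also satisfy
$$\sup_x\,(x-y)\cdot\nabla\log h(x)<\infty\quad\text{for every }y, \tag{3}$$
which we use only to obtain rates. Since $h>0$, $D(\mu,S_j)\to0$ is equivalent to $S_j\to\mathbf R^p$.

### 3.1 From One Ball to the Whole Space

One definition covers both exact and local averaging.

*Definition 2.* The set $S'$ follows $S$ by a *$w$-step for $P$* if there exist $X\sim P$, a nearest point $\pi\in S$ to $X$, a random element $T$, and a function $Y$ of $T$ such that $|Y-\pi|\le w$ and $E(X\mid T)\in S'$ almost surely.

The conditional expectation predicts $X$ at least as well as $Y+g(Y)$. So for any bounded vector field $g$ with Lipschitz constant $l$,
$$D(P,S')\le\big\{E|X-\pi-g(\pi)|^2\big\}^{1/2}+(1+l)w. \tag{4}$$
In particular, a $w$-step increases $D$ by at most $w$.

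*Proposition 2.* Let $P_n\to\mu$ and $w_n\to0$, and let $S_{n,j+1}$ follow $S_{n,j}$ by a $w_n$-step for $P_n$. Suppose that $d_{S_{n,0}}\to0$ on a closed ball $B$.

(a) Every subsequence has a further subsequence along which, for all $j$, $S_{n,j}\to S_j$ and $D(P_n,S_{n,j})\to D(\mu,S_j)$.

(b) The numbers $D(\mu,S_j)$ decrease to 0, strictly as long as they are positive.

(c) Under (3), $D^2(\mu,S_j)\le C(\log j)^C/j$ for $j\ge2$, where $C$ depends only on $h$ and $B$.

### 3.2 The Effect of a Ripple

Let $m$ be a properly embedded $C^2$ curve with $m'\ne0$, and let $t$ be an interior parameter value. The points having $m(t)$ as a nearest point form a convex set $V_t$. It lies in the normal hyperplane $H_t$ and contains a neighborhood of $m(t)$ in $H_t$. For $b\in\mathbf R^p$ define
$$J_{t,b}(x)=|m'(t)|^2-(x-m(t))\cdot(m''(t)+b),\qquad
\gamma(t,b)=\frac{\int_{V_t}x\,(J_{t,b})_+\,h}{\int_{V_t}(J_{t,b})_+\,h}.$$
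On $V_t$, the function $J_{t,0}$ is nonnegative and proportional to the Jacobian of normal coordinates. Hence $\gamma(t,0)=E(X\mid\pi_m(X)=m(t))$ (Duchamp and Stuetzle 1996b; Beinert, Bërdëllima, Gräf, and Steidl 2021). We show that $\gamma(t,b)$ is where this average goes when a very short bend is inserted at $t$.

*Definition 3.* Let $f_n$ be curves that converge to $m$ as sets, are $C^2$ near $t$, and converge to $m$ in $C^1$ near $t$. Assume that $f_n(s_n)\to m(t)$ only if $s_n\to t$. The curves have a *ripple $b$ at $t$ on scale $w_n\ge0$* if there are $t_n\to t$ such that, writing
$$f_n(t_n+\sigma)=f_n(t_n)+\sigma f_n'(t_n)+\tfrac12\sigma^2Q_n(\sigma),\qquad Q_n(0)=f_n''(t_n),$$
we have

(i) $\operatorname{dist}\big(Q_n(\sigma_n),\,m''(t)+[0,1]b\big)\to0$ whenever $\sigma_n\to0$;

(ii) $Q_n(\sigma_n)\to m''(t)+b$ whenever $\sigma_n=O(w_n)$.

*Proposition 3.* (a) Let the embedded $C^2$ curves $f_n$ have a ripple $b$ at $t$ on scale 0. Let the densities $h_n$ converge to $h$ locally uniformly, with a common exponential bound. If $\gamma_n$ is formed from $f_n$ and $h_n$, then $\gamma_n(t_n,0)\to\gamma(t,b)$.

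(b) The map $\gamma$ is continuous. If $\Pi$ is a linear hyperplane not containing $m'(t)$, then the image under $\gamma$ of any neighborhood of $(t,0)$ in $\mathbf R\times\Pi$ contains a ball.

## 4. THE ALGORITHM FOR DISTRIBUTIONS

Start from a line with unit direction $a$. The first iterate $f^{(1)}$ is the regression curve
$$m(t)=E(X\mid a\cdot X=t).$$
It is $C^2$ by (H), and properly embedded because $a\cdot m(t)=t$. Later conditional expectations may break into pieces that have to be joined. To cover every way of joining them, we let $f^{(j+1)}$ be any closed set that contains $E(X\mid\pi_{f^{(j)}}(X))$ almost surely.

A set is *residual* if it contains a countable intersection of dense open sets. Let $C_b^2$ be the Banach space of functions that are bounded and continuous together with their first two derivatives.

*Proposition 4.* (a) Let $h_0$ satisfy (H), and let $h_\psi\propto h_0e^\psi$. For a residual set of $\psi\in C_b^2$, the algorithm for $h_\psi$, started at the first principal component, satisfies $f^{(j)}\to\mathbf R^p$. If $h_0$ is $C^\infty$, the same holds in $C_b^2\cap C^\infty$, with locally uniform convergence of all derivatives added to the topology.

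(b) Let $h$ satisfy (H), let $f$ be a properly embedded regular $C^2$ curve, and let $I$ be a compact interval in the interior of its domain. Among all sufficiently small $C^2$ perturbations $\varphi$ that vanish outside $I$, a residual set gives $f^{(j)}\to\mathbf R^p$ when the algorithm starts at $f+\varphi$.

By (b), every principal curve of such a density has starting curves arbitrarily near it from which the algorithm fills space.

## 5. THE ALGORITHM FOR DATA SETS

### 5.1 The Smoother

Let $X_1,X_2,\ldots$ be independent with density $h$, and let $P_n$ be the empirical distribution. The kernel $K$ is a symmetric, piecewise polynomial $C^2$ density that is positive exactly on $(-1,1)$. The normalized tricube weight is an example.

Given a curve $f$ parameterized by arc length, let $\lambda_i$ be the parameter of a nearest point to $X_i$. The next curve is the kernel smooth (Watson 1964)
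$$t\mapsto\frac{\sum_iK((\lambda_i-t)/w)\,X_i}{\sum_iK((\lambda_i-t)/w)}. \tag{5}$$
It is evaluated wherever the denominator is positive, with gaps bridged by straight segments. This is a $w$-step for $P_n$. To see this, take $i$ uniform, $T=\lambda_i+wU$ with $U\sim K$ independent of $i$, and $Y=f(T)$, where $f$ is held constant beyond its endpoints.

Let $f_n^{(j)}$ be the $j$th iterate and $w_{n,j}$ the bandwidth that produces it. The stopping rule of Hastie and Stuetzle halts when the relative change in $D^2(P_n,\cdot)$ falls below a threshold $\theta$. We apply it from the third iteration on, since otherwise it can halt before the noise has been amplified. Let $\Delta_n(\theta)$ be $D^2(\mu,\cdot)$ for the curve returned, with $\Delta_n(\theta)=0$ if none is returned.

### 5.2 The Usual Bandwidth

*Proposition 5.* Let $h$ satisfy (H). Start from any straight line, and use bandwidths satisfying
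$$C^{-1}n^{-1/5}\le w_{n,1}\le Cn^{-1/5},\qquad n^{-1/2}\le w_{n,2}\le Cn^{-1/5},\qquad \sup_jw_{n,j}\to0 .$$
The line and the bandwidths may depend on the data. Then, almost surely,
$$\lim_{j\to\infty}\limsup_{n\to\infty}D^2(\mu,f_n^{(j)})=0
\qquad\text{and}\qquad
\lim_{\theta\downarrow0}\limsup_{n\to\infty}\Delta_n(\theta)=0. \tag{6}$$
If (3) holds and the direction of the starting line has a nonrandom almost sure limit, then the first upper limit is $O\big((\log j)^C/j\big)$.

This includes the use of $w=cn^{-1/5}$ at every step, for any $c>0$. Every principal curve has $D^2>0$, so in the sense of (6) the procedure estimates none of them.

### 5.3 Larger Bandwidths

Oversmoothing makes the curvature of the first iterate consistent. For a generic density this does not help.

*Proposition 6.* The residual sets in Proposition 4(a) can be chosen so that the following also holds. If the data algorithm starts at the sample principal component and uses $w=cn^{-\alpha}$ throughout, with $0<\alpha<1/5$, then the first limit in (6) holds almost surely.

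## 6. DISCUSSION

The closest earlier result is due to Duchamp and Stuetzle (1996a). They showed that planar principal curves are saddle points of $D^2$, and they connected this with the failure of cross-validation. Gerber and Whitaker (2013) and Gerber (2021) discussed the resulting overfitting and proposed other objectives. Ritter and Schulten (1988) found a related linear instability in self-organizing maps with narrow neighborhoods. The idea that short waves are unstable thus belongs to earlier work. Those analyses are local, however, and do not identify where the iteration goes.

Kégl, Krzyżak, Linder, and Zeger (2000) obtained a consistent procedure by constraining length. Their target is different, since it is not self-consistent when the constraint is active (Delattre and Fischer 2020).

Two of our tools have familiar ancestors. The use of descent and compactness to identify limit points follows the analysis of Lloyd's algorithm (Sabin and Gray 1986). The passage from a monotone quantity to unique continuation is modeled on the theory of elliptic equations (Garofalo and Lin 1986). To our knowledge, the following are new.

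- Inequality (2), and the resulting bound (1) for all self-consistent sets in all dimensions.
- The identification of the generic limit of the population algorithm.
- The proof that a plug-in version of the algorithm is inconsistent for every density in a broad class that includes the Gaussian.

The data results have a definite scope. They concern the smoother (5), with a vanishing bandwidth measured in arc length. They do not cover a fixed span, nearest-neighbor running lines, the spline version, or the polygon obtained by evaluating (5) only at the $\lambda_i$. They also do not describe iteration continued indefinitely at a fixed $n$. The mechanism suggests an explanation for the near interpolation in figure 7b of Hastie and Stuetzle (1989), but we have not proved that cross-validation selects bandwidths satisfying our conditions.

## APPENDIX: PROOFS OF PROPOSITIONS

Throughout, $\chi$ is a smooth compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

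### The Local-to-Global Inequality

Enlarge $A$ to a connected compact subset of $\Omega$. Choose $r_0$ so that the closed $2r_0$-neighborhood of $A$ lies in $\Omega$. There $h$ is bounded above and below, and $|\nabla h|\le Lh$. Place the origin at any $y\in A$. Call $s\le r_0$ *admissible* if $\{q\le s^2\}$ lies in the open ball $B(0,3s/2)$.

*Lemma 1.2.* There is $c_0>0$, independent of $S$ and $y$, such that $s\le r_0$ is admissible whenever $\int_{B(0,2s)}u_sh<c_0s^{p+2}$.

*Proof.* Suppose that $s$ is not admissible. Since $q$ is convex and $q(0)\le0$, there is $z$ with $|z|=3s/2$ and $q(z)\le s^2$. Let $x=\frac34z+\frac14z'$ with $|z'|\le s/2$. Then $s\le|x|<2s$. Also $q(x)\le\frac{13}{16}s^2$, because $q(z')\le|z'|^2$. Thus $u_s\ge\frac3{16}s^2$ on a ball of radius $s/8$ inside $B(0,2s)$. ∎

*Proof of Proposition 1.* It suffices to treat $r\le r_0$. Put
$$N(y,r)=r^{-p-2}\int_{B(y,r)}d_S^2h,\qquad C_1=2^{p+2}e^{2Lr_0},$$
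and suppose first that $C_1N(y,r)<c_0$. By Lemma 1.2, $r/2$ is admissible, so $F(r/2)\le r^{p+2}N(y,r)$.

By (2), $e^{-2Ls}s^{-p-2}F(s)$ is nonincreasing on any interval of admissible values. On such an interval starting at $r/2$,
$$s^{-p-2}F(s)\le C_1N(y,r)<c_0 .$$
By continuity and Lemma 1.2, the right endpoint of the interval is admissible. By continuity and convexity of $q$, values slightly larger than an admissible $s<r_0$ are admissible too. The interval therefore extends to $r_0$, and
$$N(y,r_0)\le C_1N(y,r).$$

If $|y'-y|\le r_0/2$, then $N(y',r_0/2)\le2^{p+2}N(y,r_0)$. Any two points of $A$ are linked by a bounded number of such moves within $A$. Iterating, and covering $A$ by finitely many balls, we obtain $\eta>0$ such that (1) holds whenever $N(y,r)\le\eta$.

If $N(y,r)>\eta$, then (1) follows from the bounds $d_S\le\operatorname{diam}A+\inf_{B(y,r)}d_S$ on $A$ and $\inf_{B(y,r)}d_S^2\le CN(y,r)$.

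Finally, if $S\cap\Omega$ has positive measure, it has a Lebesgue density point $y$. There $\sup_{B(y,r)}d_S=o(r)$, so (1) forces $d_S=0$ on $\Omega$. ∎

### Limits of the Iteration

*Lemma 2.1.* Let $P_n\to\mu$ and $S_n\to S$. If $X_n'\sim P_n$ has nearest point $\pi_n\in S_n$, then $(X_n',\pi_n)\to(X,\pi_S(X))$ in distribution, with uniformly integrable squares.

*Proof.* If $x_n\to x$ and $x$ has a unique nearest point in $S$, then any nearest points to $x_n$ in $S_n$ converge to it. This covers $\mu$-a.e. $x$. Uniform integrability follows from $|\pi_n|\le2|X_n'|+C$. ∎

*Proof of Proposition 2.* We first show by induction that $d_{S_{n,j}}\to0$ on $B$ for every $j$. Fix a ball $B(x_0,6\eta)\subset B$. For large $n$ we have $d_{S_{n,j}}\le\eta$ on $B$, $w_n\le\eta$, and $P_n(B(x_0,\eta))>0$. In the notation of Definition 2, the event $\{|Y-x_0|\le3\eta\}$ then has positive probability, and it is determined by $T$.

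On this event $|\pi-x_0|\le4\eta$. Moreover $|X-\pi|\le\eta$, because $d_{S_{n,j}}(z)=|z-\pi|$ along the segment from $\pi$ to $X$. So $X$, and hence $E(X\mid T)$, is within $5\eta$ of $x_0$ on this event. Thus $d_{S_{n,j+1}}(x_0)\le5\eta$, which completes the induction.

A diagonal argument and Lemma 2.1 now give (a), with $S_j\supset B$. Pass to the limit in (4), and let $g(\pi)$ approximate $E(X\mid\pi)-\pi$ in $L^2$. With $\delta_j=D^2(\mu,S_j)$, this gives
$$\delta_{j+1}\le\delta_j-\rho^2(S_j). \tag{A.1}$$
By Proposition 1, $\rho(S_j)>0$ unless $\delta_j=0$. By (A.1), $\rho(S_j)\to0$. Lemma 2.1 shows that any limit point $S$ of the $S_j$ satisfies $E[(X-\pi_S)\cdot g(\pi_S)]=0$ for all bounded continuous $g$. So $S$ is self-consistent and contains $B$, and therefore $S=\mathbf R^p$. This proves (b).

For (c), take $B$ to have center 0 and radius $r$, and apply Lemma 1.1 to $S_j$. Since $q(x)\ge2r|x|-r^2$, all sublevel sets of $q$ are compact and $F(r)=0$. With $\kappa=p+2+\sup_x x\cdot\nabla\log h$, (2) gives $sF'\le\kappa F+2s\rho$. Hence $F(s)\le C\rho s^\kappa$ for $s\ge r$. Since $d_{S_j}(x)\le|x|$,
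$$\delta_j\le C\rho(S_j)s^\kappa+Ce^{-cs}.$$
Take $s$ to be a large multiple of $\log(2+1/\delta_j)$. Then (A.1) yields
$$\delta_j-\delta_{j+1}\ge c\,\delta_j^2/\log^{2\kappa}(2+1/\delta_j).$$
If $\delta_j\ge1/j$, it follows that $1/\delta_{i+1}-1/\delta_i\ge c/\log^{2\kappa}(2+j)$ for all $i<j$. Summing over $i$ proves (c). ∎

### Ripples

In the setting of Definition 3, write $y_n=f_n(t_n)$ and $e_n=f_n'(t_n)$. For any point $x_n$,
$$|x_n-f_n(t_n+\sigma)|^2-|x_n-y_n|^2=-2\sigma\,(x_n-y_n)\cdot e_n+\sigma^2\Lambda_n(\sigma), \tag{A.2}$$
where
$$\Lambda_n(\sigma)=|e_n+\tfrac12\sigma Q_n(\sigma)|^2-(x_n-y_n)\cdot Q_n(\sigma).$$

*Lemma 3.1.* Let $x_n\to x$, and let $f_n(t_n+\sigma_n)$ be a nearest point to $x_n$.

(a) If $x\notin V_t$, then $\sigma_n$ is eventually bounded away from 0.

(b) If $x$ is in the relative interior of $V_t$ and $J_{t,b}(x)>0$, then $\sigma_n\to0$ and $\liminf\Lambda_n(\sigma_n)>0$.

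*Proof.* Limits of nearest points are nearest points, which gives (a). In (b), the segment from $m(t)$ to $x$ extends beyond $x$ within $V_t$. So $m(t)$ is the only nearest point to $x$, and $J_{t,0}(x)>0$. Hence $\sigma_n\to0$. By (i), every limit point of $\Lambda_n(\sigma_n)$ lies between $J_{t,0}(x)$ and $J_{t,b}(x)$. ∎

*Proof of Proposition 3.* Identify the normal hyperplanes of $f_n$ at $t_n$ with $H_t$ by isometries tending to the identity. For $x_n$ in these hyperplanes, the linear term of (A.2) vanishes. In case (b) of Lemma 3.1 this forces $\sigma_n=0$ for large $n$, whereas in case (a) $y_n$ is eventually not a nearest point. By (ii), the Jacobian factors converge to $J_{t,b}$. The relative boundary of $V_t$ is null, so dominated convergence proves part (a).

Taking $f_n=m$ and $b=0$ shows that the indicator of $V_{t_n}$ converges a.e. to that of $V_t$. Thus $\gamma$ is continuous.

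By invariance of domain, it remains to show that $\gamma$ is injective near $(t,0)$ in $\mathbf R\times\Pi$. The point $\gamma(s,b)$ lies in the relative interior of $V_s$, so it determines $s$. Suppose that $\gamma(s,b)=\gamma(s,b')$. Rescale $J_{s,b}$ and $J_{s,b'}$ to affine functions $J,J'$ with $\int_{V_s}J_+h=\int_{V_s}J'_+h=1$. The densities $J_+h$ and $J'_+h$ then give the same integral to every affine function, so
$$\int_{V_s}(J_+-J'_+)(J-J')\,h=0 .$$
The integrand is nonnegative, and $J$ and $J'$ are both positive near $m(s)$. Hence $J=J'$ on $H_s$. Evaluating at $m(s)$ shows that the two scale factors agree. So $b-b'$ is parallel to $m'(s)$, and therefore $b=b'$. ∎

### Generic Densities and Starting Curves

*Lemma 4.1.* Given $h$, a closed ball $B$, and $\varepsilon>0$, there is $\delta=\delta(h,B,\varepsilon)>0$ with the following property. If $W_2(P,\mu)<\delta$ and $d_{S_0}<\delta$ on $B$, then any sequence of $\delta$-steps for $P$ from $S_0$ reaches $D^2(P,S_j)<\varepsilon$ for some $j\le1/\delta$.

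*Proof.* Counterexamples with $\delta=1/n$ would contradict Proposition 2. ∎

*Proof of Proposition 4.* Let $\gamma_\psi$ be formed from $h_\psi$ and its regression curve along the first principal component. Let $O_\varepsilon$ consist of those $\psi$ for which

- the largest eigenvalue of the covariance of $h_\psi$ is simple, and
- for some $h$ satisfying (H) and some ball $B$, with $\delta=\delta(h,B,\varepsilon)$, we have $W_2(h_\psi,h)<\delta$, and finitely many open balls $B(\gamma_\psi(t_i,0),\delta)$ cover $B$.

The second iterate contains every $\gamma_\psi(t,0)$, so Lemma 4.1 gives $\lim_jD^2<\varepsilon$ on $O_\varepsilon$. Where the eigenvalue is simple, the regression curve depends continuously on $\psi$ in $C^2_{\rm loc}$. Hence $O_\varepsilon$ is open, by Proposition 3(a) with $b=0$. It suffices to show that it is dense.

Compactly supported smooth perturbations can make any small change in the moments of order at most 2. We may therefore start from a density $h=h_\psi$ whose largest eigenvalue is simple, with unit eigenvector $a$. Fix a bounded open interval $I$ and $\beta>0$. By Proposition 3(b), the points $\gamma(t,b)$ with $t\in I$, $b\perp a$, and $|b|<\beta$ cover a ball $B$. Put $\delta=\delta(h,B,\varepsilon)$. Choose finitely many such pairs $(t_i,b_i)$, with distinct $t_i$, whose images come within $\delta/2$ of every point of $B$.

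Let $v_0$ be the density of $a\cdot X$, and let $\phi_r(\sigma)=\frac12\sigma^2\chi(\sigma/r)$. Fix a smooth compactly supported $\omega:a^\perp\to a^\perp$ such that $\int\omega=0$ and $\int z\,\omega(z)^{\mathsf T}dz$ is the identity on $a^\perp$. Add to $h$ the function
$$ta+z\mapsto\sum_i\phi_r(t-t_i)\,v_0(t_i)\;b_i\cdot\omega(z),\qquad z\in a^\perp .$$
Its moments of order at most 2 are $O(r^3)$. Cancel them with an $O(r^3)$ combination of fixed smooth compactly supported functions.

For small $r$, the result $h_r$ is a positive density with the same mean and covariance as $h$. Its regression curve is
$$m(t)+\sum_i\phi_r(t-t_i)\frac{v_0(t_i)}{v_0(t)}\,b_i+o(1)\quad\text{in }C^2_{\rm loc}.$$
As $r\to0$, these curves have a ripple $b_i$ at $t_i$ on scale 0, and $W_2(h_r,h)\to0$. By Proposition 3(a), $\psi+\log(h_r/h)\in O_\varepsilon$ for small $r$.

The summands have disjoint supports, so $\|\log(h_r/h)\|_{C^2}\le C\beta+o(1)$, with $C$ independent of $\beta$. This proves density in $C_b^2$. For the $C^\infty$ statement, choose $I$ so far out that the sum vanishes on a prescribed compact set.

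Part (b) follows from the same argument with $h$ fixed. Add $\sum_i\phi_r(t-t_i)b_i$ directly to the starting curve, with the $b_i$ in a hyperplane transverse to it, and apply Lemma 4.1 to the first iterate. ∎

### Sampling Noise

*Lemma 5.1.* Fix $C$. Let $\varphi(\xi,x)$ be locally Lipschitz and vanish for $|\xi|>C(1+|x|)$, with $|\varphi|+|\nabla\varphi|\le C(1+|x|)^2$. Almost surely, for all large $n$,
$$\Big|\int\varphi\Big(\frac{e\cdot x-t}{w},x\Big)\,d(P_n-\mu)\Big|\le\sqrt{w/n}\,\log n$$
simultaneously for $C^{-1}\le|e|\le C$, $|t|\le C$, and $n^{-1/2}\le w\le1$.

*Proof.* Truncate at $|x|\le C'\log n$. For large $C'$, this eventually removes no observation, and it changes the expectation by $O(n^{-2})$. The truncated summands are $O(\log^2n)$ and have variance $O(w)$. By Bernstein's inequality, half the stated deviation has probability at most $2e^{-c\log^2n}$. Take a union bound over a parameter grid of mesh $n^{-3}$. The Lipschitz constant in the parameters is $O(n\log^3n)$, so the discretization error is negligible. The Borel–Cantelli lemma finishes the proof. ∎

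Apply the lemma to countably many compactly supported functions $\varphi$, and to $(1+|x|)^2\chi\big(\xi/(k(1+|x|))\big)$ for integers $k\ge1$. The following then holds on a single event of probability 1. Suppose that $y_n\to y$, $e_n\to e\ne0$, and $n^{-1/2}\le w_n\to0$. Let $\nu_n$ be the image of $P_n/w_n$ under
$$x\mapsto(\xi,x),\qquad \xi=(x-y_n)\cdot e_n/w_n .$$
Then $\nu_n$ converges vaguely to $|e|^{-1}d\xi\,h(x)\,dx$ on $\mathbf R\times(y+e^\perp)$, and for every $k$,
$$\int_{|\xi|\le k(1+|x|)}(1+|x|)^2\,d\nu_n=O(1). \tag{A.3}$$
Indeed, both statements hold for $\mu$ by a change of variables, and the sampling error is $O(\log n/\sqrt{nw_n})$.

*Lemma 5.2.* On this event, let $f_n$ have a ripple $b$ at $t$ on scale $w_n$, where $n^{-1/2}\le w_n\to0$. Then the smooth (5) with bandwidth $w_n$, evaluated at the arc-length parameter of $f_n(t_n)$, converges to $\gamma(t,b)$. The same holds along subsequences.

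*Proof.* Let $e=m'(t)$, and suppose that $(\xi_n,x_n)\to(\xi,x)$. Put $\sigma=w_nu$. By (ii), expression (A.2) divided by $w_n^2$ converges to $-2\xi u+J_{t,b}(x)u^2$, locally uniformly in $u$.

In case (b) of Lemma 3.1, the minimizers $u_n=\sigma_n/w_n$ are bounded, because the minimum of (A.2) is at most 0. Thus $u_n\to\xi/J_{t,b}(x)$. If $x\notin V_t$ or $J_{t,b}(x)<0$, then $|u_n|\to\infty$. Arc length near $t$ is asymptotically $|e|$ times parameter length. So, outside a null set of $(\xi,x)$, the weight given to $x_n$ converges to
$$K\big(|e|\xi/J_{t,b}(x)\big)\,1\{x\in V_t,\ J_{t,b}(x)>0\}.$$
The integral of this over $\xi$ is $1_{V_t}(J_{t,b})_+/|e|$.

A point with nonzero weight has $|\sigma_n|\le Cw_n$. Comparing (A.2) at $\sigma_n$ with its values at $\pm2Cw_n$ gives $|\xi|\le C'(1+|x|)$. Hence (A.3) supplies uniform integrability. The numerator and denominator of (5), each divided by $nw_n$, therefore converge to $|e|^{-2}$ times those of $\gamma(t,b)$. ∎

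We now describe the first iterate $\hat m$, for a starting direction $a$ and bandwidth $w$. Define
$$v(t)=\int_{a\cdot x=t}(1,x)\,h,\qquad \hat v(t)=\frac1{nw}\sum_iK\Big(\frac{a\cdot X_i-t}{w}\Big)(1,X_i),\qquad R=\hat v-E\hat v,$$
where the expectation is taken at fixed $(a,w)$. With $\Psi(v_0,v_1)=v_1/v_0$, we have $m=\Psi(v)$ and $\hat m=\Psi(\hat v)$. The curves $m_w=\Psi(E\hat v)$ converge to $m$ in $C^2_{\rm loc}$ as $w\to0$, uniformly in $a$. By Lemma 5.1, almost surely,
$$R^{(k)}(t)=O\big(w^{2-k}(nw^5)^{-1/2}\log n\big),\qquad k=0,1,2, \tag{A.4}$$
uniformly in $a$, $w$, and bounded $t$. Also $|a\cdot\hat m(t)-t|\le w$ along the entire curve, so remote parameter values give remote points.

*Lemma 5.3.* Under the assumptions of Proposition 5, the following holds almost surely. Along every subsequence on which the starting directions converge to some $a$, and for every $t$ and every $b\perp a$, the first iterates have a ripple $b$ at $t$ on scale $n^{-1/5}$.

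*Proof.* The preceding remarks give all of Definition 3 except (i) and (ii).

*Step 1: Reduction to a local event.* For a function $\phi$ put
$$\mathcal Q\phi(u)=2\{\phi(u)-\phi(0)-u\phi'(0)\}/u^2,$$
which is a weighted average of $\phi''$ between 0 and $u$. Given a center $\tau$, define
$$Z(u)=w^{-2}\,\Psi'(v(\tau))\,R(\tau+wu).$$
By (A.4) and the chain rule, $(\hat m-m_w)''(\tau+wu)=Z''(u)+o(1)$ uniformly for $|u|\le\log^2n$. In this range, $\hat m-m_w$ therefore contributes $\mathcal QZ(u)+o(1)$ to $Q_n(wu)$. For $|u|>\log^2n$ with $wu$ bounded, the cases $k=0,1$ of (A.4) show that it contributes $O(\log n/|u|)=o(1)$.

Fix $b\in\mathbf R^p$, $M>0$, and $\eta>0$, and let $b_a$ be the projection of $b$ onto $a^\perp$. Call $\tau$ *$\eta$-good* if
$$|\mathcal QZ(u)-\chi(u/M)\,b_a|<\eta\quad\text{for all }|u|\le\log^2n .$$
Fix a bounded open interval $I$. We claim that almost surely, for all large $n$, $I$ contains a $2\eta$-good point for every $a$ and every permitted $w$. Granting this for rational $b$, $M$, $\eta$, and endpoints of $I$, a diagonal choice with $M\to\infty$, $\eta\to0$, and $I$ shrinking to $t$ gives (i) and (ii).

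*Step 2: One center is good with probability bounded below.* Temporarily let the sample size be Poisson with mean $n$, keeping the factor $1/(nw)$ in $\hat v$. Take any deterministic sequence along which $a$, $\tau\in I$, and $nw^5$ converge. We have $\Psi'(v)(1,x)=(x-m)/v_0$, and the Lyapunov ratio is $O((nw)^{-1/2})$. So the finite-dimensional distributions of $Z$ converge to those of
$$Z_\infty(u)=\Sigma^{1/2}\int K(u-z)\,dW(z),\qquad \Sigma=\lim\frac{\operatorname{cov}(X\mid a\cdot X=\tau)}{nw^5\,v_0(\tau)},$$
where $W$ is a two-sided Brownian motion in $\mathbf R^p$. The range of $\Sigma$ is $a^\perp$ for the limiting $a$.

Since $K''$ is Lipschitz, $E|Z^{(k)}(u)|^2\le C$ for $k\le3$ and $|u|\le\log^2n+1$. Sobolev embedding on unit intervals gives tightness in $C^2_{\rm loc}$. Summing over those intervals also gives
$$E\sup_{M'\le|u|\le\log^2n}|\mathcal QZ(u)|^2\le C/M'^2\qquad(M'\ge1).$$
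The same bound holds for $Z_\infty$ over all $|u|\ge M'$. Thus $\mathcal QZ_\infty$ is a Gaussian element of $C_0(\mathbf R)$, and the supremum in the definition of goodness converges in distribution to $\|\mathcal QZ_\infty-\chi(\cdot/M)b_a\|_\infty$.

The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev 1998, sec. 3.6). Here that space contains $\mathcal Q(\Sigma^{1/2}K*\zeta)$ for all Schwartz functions $\zeta$. The Fourier transform of $K$ vanishes only on a null set, so the functions $K*\zeta$ are dense in the Sobolev space $H^3(\mathbf R)$. Moreover $\|\mathcal Q\phi\|_\infty\le C\|\phi\|_{H^3}$. The support therefore contains
$$\mathcal Q\big(\tfrac12u^2\chi(u/M)\,b_a\big)=\chi(u/M)\,b_a .$$
So the probability that $\tau$ is $\eta$-good has a positive lower limit along the sequence. By compactness, it is at least some $c>0$ for all large $n$, uniformly in $a$, $w$, and $\tau\in I$.

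*Step 3: Some center is good.* Goodness of $\tau$ depends only on the observations in the slab $|a\cdot x-\tau|\le w(\log^2n+1)$. The interval $I$ contains at least $n^{1/6}$ centers with disjoint slabs, and for the Poisson sample the corresponding events are independent. Conditioning on a sample size of exactly $n$, we find that no center is $\eta$-good with probability at most $C\sqrt n\,(1-c)^{n^{1/6}}$.

This remains summable after a union bound over a grid of mesh $n^{-3}$ in $(a,w)$. Since $\max_{i\le n}|X_i|=O(\log n)$ almost surely, moving $(a,w)$ to the nearest grid point changes $Z''$, and hence $\mathcal QZ$, by $o(1)$ uniformly. The Borel–Cantelli lemma proves the claim. ∎

*Proof of Proposition 5.* Work on the event where $P_n\to\mu$ and Lemmas 5.2 and 5.3 hold. Every subsequence has a further subsequence on which the starting directions converge to some $a$. Along it, the distance from $\gamma(t,b)$ to $f_n^{(2)}$ tends to 0 for every $t$ and every $b\perp a$. By Proposition 3(b), these points cover a ball that depends only on $h$ and $a$. Proposition 2 therefore applies with $S_{n,0}=f_n^{(2)}$. Its part (c) gives the stated rate.

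Write $D_{n,j}=D(P_n,f_n^{(j)})$ and $\bar w_n=\sup_jw_{n,j}$. By (4), $D_{n,j+1}\le D_{n,j}+\bar w_n$, so $\limsup_nD_{n,j}$ is nonincreasing in $j$. Suppose that its limit exceeds $2\varepsilon>0$. Choose $n_k\to\infty$ with $D_{n_k,k}>2\varepsilon$ and $k\bar w_{n_k}<\varepsilon$. Then $D_{n_k,j}>\varepsilon$ for all $j\le k$, which contradicts Proposition 2(b). This proves the first limit in (6).

If the second limit fails, there are $\varepsilon>0$, $\theta_k\to0$, and $n=n_k\to\infty$ such that $\bar w_n/\theta_k\to0$ and the returned curves have $D(P_n,\cdot)>2\varepsilon$. Pass to a subsequence as in Proposition 2. Let $j_1\ge2$ be the first index with $\lim_kD_{n,j_1}<\varepsilon$. The limits decrease strictly up to $j_1$, so for large $k$ the stopping rule is not met at any of the steps $3,\ldots,j_1$.

Let $j>j_1$ be the first later index with $D_{n,j}>2\varepsilon$. It comes no later than the step at which the algorithm stops. Since $D$ rises by at most $\bar w_n$ per step, we have $j-2\ge j_1$, and both $D_{n,j-2}$ and $D_{n,j-1}$ lie in $[2\varepsilon-2\bar w_n,\,2\varepsilon]$. The relative change at step $j-1$ is thus $O(\bar w_n)$, which is less than $\theta_k$. The algorithm would already have stopped, a contradiction. ∎

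*Proof of Proposition 6.* Let $\psi\in O_\varepsilon$, with $h$, $B$, $\delta$, and $t_i$ as in the definition of that set. The sample principal direction, suitably signed, converges almost surely to that of $h_\psi$. Since $\alpha<1/5$, (A.4) shows that $\hat m\to m$ in $C^2_{\rm loc}$. Lemma 5.2 with $b=0$ then shows that the second iterate approaches each $\gamma_\psi(t_i,0)$.

The hypotheses of Lemma 4.1 therefore hold for all large $n$. Together with (4), this gives $\limsup_nD_{n,j}^2\le\varepsilon$ for every $j\ge2+1/\delta$. Taking $\psi\in\bigcap_kO_{1/k}$ completes the proof. ∎
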